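# Model averaging for treatment effects with many covariates: logarithmic and cube-root thresholds for nested models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional average treatment effects are often estimated by averaging least squares fits from $K$ linear models. The asymptotic optimality theorem of Zhao et al. (2024) for this problem rests on matching and admits only $o(\log n)$ covariates. We propose a leave-cell-out weight choice criterion with a different bias term $B_n$. When the propensity score is known, $B_n=O(\log n)$ for any number of covariates and without smoothness. We assume independent units, uniform overlap, bounded regression functions and population fits, balanced leverages, $K\le n$ models of size $O(n^{1/2}\log^{-3/2}n)$, and non-degenerate, possibly heteroskedastic errors with bounded fourth moments. The weights are then asymptotically optimal if the minimal risk dominates $K+B_n$. With slightly more than four moments, $K$ can be replaced by $(Sn)^{1/3}$ if the models form $S\le\sqrt n$ nested sequences. It can be replaced by $\log n$ if they form one sequence and the propensity score is constant. In the worst case, no weight choice improves on the resulting thresholds $\min\{K,(Sn)^{1/3}\}$ and $\min\{K,\log n\}$, even with a known propensity score.

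**Keywords** Model average · Treatment effects · Asymptotic optimality · Nested models · Minimax lower bound

## 1 Introduction

Clinical trials and programme evaluations often ask how the effect of a treatment varies with the characteristics of its recipient. A standard estimate is the difference between two linear regressions, one for the treated units and one for the controls. The right regressors are seldom known, so it is natural to average over several choices. Data-driven weights are called asymptotically optimal if the ratio of their loss to the smallest loss over all weights tends to one. Such results require the minimal risk $\xi_n$, summed over the sample, to grow faster than some threshold.

For ordinary regression the theory goes back to Hansen (2007), Wan et al. (2010) and Hansen and Racine (2012). With $K$ arbitrary models and four error moments, Zhang (2021) and Peng (2025) obtained the threshold $K^2$. For sub-Gaussian errors, Peng (2026) proved that the excess loss of Mallows averaging is of order $K$. This matches the convex aggregation rate of Tsybakov (2003) when $K\le\sqrt n$. For nested models and sub-Gaussian errors, Peng et al. (2025) showed that a power of $\log n$ suffices for optimality in risk.

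Less is known for treatment effects, which are never observed directly. Rolling and Yang (2014) and Rolling et al. (2019) used matched pairs to select and combine estimators. Zhao et al. (2024) built a Mallows-type criterion from such pairs and proved its asymptotic optimality in their Theorem 2. That theorem assumes homoskedasticity within each arm and limits the number and the risks of the candidates. Its matching bias also forces the covariate dimension $p$ to be $o(\log n)$, even in a randomised experiment, and the authors ask whether this can be relaxed. Shi et al. (2024) allow heteroskedasticity, but they keep the matching step and need the minimal risk to dominate $K\sqrt{pn}$. Lan and Syrgkanis (2024) use bounded doubly robust responses and candidates trained on a separate sample. On our scale, their remainder for convex weights is of order $K\log n$ or $\sqrt{n\log K}$, plus a nuisance error.

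We keep the candidate estimators of Zhao et al. (2024), fitted on the whole sample, and change the criterion. Under the overlap, moment, boundedness and design conditions (3)–(5) below, we prove three results.

1. The matching bias is replaced by a term $B_n$ that is small if either the propensity score or the regression functions vary little within cells. With a known propensity score, neither smoothness nor a bound on $p$ is needed.
2. The weights are asymptotically optimal if $\xi_n$ dominates $\psi_n+B_n$, where $\psi_n=K$ is always admissible. With more than four error moments one may take $\psi_n=(Sn)^{1/3}$ for $S\le\sqrt n$ nested sequences, and $\psi_n=\log n$ for one sequence under a constant propensity score. The same weights achieve all three thresholds.
3. The orders $\min\{K,(Sn)^{1/3}\}$ and $\min\{K,\log n\}$ are necessary in the worst case for every method of choosing weights.

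The threshold $K$ is the counterpart of the regression results above. The other two do not involve the number of models. They also show that the logarithmic behaviour of nested averaging does not survive confounding, even when the confounding is completely known.

Section 2 sets out the model. Section 3 introduces the criterion and states the theorems, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Model framework

The covariate vectors $u_1,\dots,u_n\in\mathbb R^p$ are fixed or conditioned upon. The pairs $(T_i,Y_i)$ are independent, $T_i\in\{t,c\}$ indicates treatment or control, and

$$Y_i=f_{T_i}(u_i)+e_i,\qquad E(e_i\mid T_i)=0. \tag{1}$$

For $a\in\{t,c\}$ we identify $f_a$ with the vector of its values at the sample points. Under unconfounded assignment, $\Delta=f_t-f_c$ is the vector of conditional average treatment effects. Let $\pi_i=P(T_i=t)$, $D_{ai}=I(T_i=a)$, $D_a=\mathrm{diag}(D_{a1},\dots,D_{an})$ and $\Pi_a=ED_a$.

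Model $k$ has a non-random $n\times l_k$ regressor matrix $X_k$ of rank $l_k\ge1$, with column space $V_k$ and orthogonal projector $P_k$. The spaces $V_1,\dots,V_K$ are distinct. A *chain* is a set of models whose spaces are nested. The least squares fit in arm $a$ and its population version are

$$\hat f_{ak}=X_k(X_k'D_aX_k)^{-1}X_k'D_aY,\qquad g_{ak}=X_k(X_k'\Pi_aX_k)^{-1}X_k'\Pi_af_a, \tag{2}$$

with Moore–Penrose inverses where necessary. Put $\hat\Delta_k=\hat f_{tk}-\hat f_{ck}$.

Weights $w$ range over the unit simplex of $\mathbb R^K$. For any family $x_1,\dots,x_K$ we write $x(w)=\sum_kw_kx_k$. The loss, the risk and the minimal risk are

$$L_n(w)=\|\hat\Delta(w)-\Delta\|^2,\qquad R_n(w)=E\{L_n(w)\mid T\},\qquad \xi_n=\inf_wR_n(w),$$

where $T=(T_1,\dots,T_n)$.

Everything may vary with $n$, except the constants $\kappa>0$, $C_0<\infty$ and $q\ge4$ in the following conditions. They are imposed for all $i$, $a$ and $k$:

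$$\kappa\le\pi_i\le1-\kappa,\qquad E(e_i^2\mid T_i)\ge 1/C_0,\qquad E(|e_i|^q\mid T_i)\le C_0, \tag{3}$$

$$\|f_a\|_\infty\le C_0,\qquad \|g_{ak}\|_\infty\le C_0, \tag{4}$$

$$(P_k)_{ii}\le C_0l_k/n,\qquad l_k^2\log^3n\le C_0n,\qquad K\le n. \tag{5}$$

Throughout, $n$ is large and $C$ denotes a constant that depends only on $\kappa$, $C_0$ and $q$.

## 3 Weight choice and asymptotic optimality

### 3.1 Partition and augment

Let $s=\lceil8\kappa^{-1}\log n\rceil$. Without looking at treatments or responses, partition the units into cells of size between $3s$ and $6s$. Cut each cell into three parts $A_1,A_2,A_3$ of size between $s$ and $2s$. For a part $A$, define

$$N_a(A)=\max\Big\{\sum_{j\in A}D_{aj},\frac{\kappa|A|}2\Big\},\qquad \bar Y_a(A)=\frac{\sum_{j\in A}D_{aj}Y_j}{N_a(A)},\qquad \omega_a(A)=\frac{|A|+1}{N_a(A)+1}.$$

For $i\in A_r$, with subscripts taken modulo 3, set

$$Z_{ai}=\bar Y_a(A_{r+1})+\omega_a(A_{r+2})D_{ai}\{Y_i-\bar Y_a(A_{r+1})\},\qquad Z_i=Z_{ti}-Z_{ci}. \tag{6}$$

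This is a within-cell version of the augmented inverse probability weighted response (Robins et al. 1994; Kennedy 2023). Estimating its two nuisance components on separate parts follows Newey and Robins (2018).

Write $\mathrm{osc}_{\mathcal C}(x)=\max_{i,j\in\mathcal C}|x_i-x_j|$ and

$$B_n=\sum_{\text{cells }\mathcal C}|\mathcal C|\,\mathrm{osc}_{\mathcal C}(\pi)^2\max_a\mathrm{osc}_{\mathcal C}(f_a)^2. \tag{7}$$

**Theorem 1** *Under (3) and (4), $\|EZ-\Delta\|^2\le C(B_n+1)$. Moreover:*

*(i) If $\pi_i$ is constant on known strata of at least $3s$ units each, cells formed within strata give $B_n=0$.*

*(ii) If the cells are consecutive runs after sorting by non-random scores $\tilde\pi_i\in[0,1]$, then*
$$B_n\le C\Big\{1+\sum_i(\tilde\pi_i-\pi_i)^2\Big\}\log n.$$

*(iii) Let $u_i\in[0,1]^p$, $\alpha,\beta\in[0,1]$ and $p\ge2(\alpha+\beta)$. Suppose that $|\pi_i-\pi_j|\le L_\pi\|u_i-u_j\|_\infty^\alpha$ and $|f_a(u_i)-f_a(u_j)|\le L_f\|u_i-u_j\|_\infty^\beta$. Then consecutive runs along the Hilbert curve give*
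$$B_n\le CL_\pi^2L_f^2\,n(\log n/n)^{2(\alpha+\beta)/p}.$$

***Proof*** Given in Appendix A.2. □

Part (ii) is subclassification on a propensity score (Rosenbaum and Rubin 1983). It gives $B_n=O(\log n)$ when the score is known. Part (iii) requires no knowledge of the score beyond $\kappa$, and no condition on the covariate density.

### 3.2 Weight choice criterion

Let the $i$th entry of $\tilde\Delta_k$ be the estimate of $\Delta(u_i)$ from model $k$, refitted without the cell that contains $i$. We choose

$$\hat w\in\operatorname*{argmin}_w\|\tilde\Delta(w)-Z\|^2 \tag{8}$$

and report the full-sample estimator $\hat\Delta(\hat w)$. Deleting whole cells parallels the leave-subject-out criterion of Gao et al. (2016). Problem (8) is a quadratic programme. It uses neither variance estimates nor the nesting structure of the models.

### 3.3 Asymptotic optimality

**Theorem 2** *Assume (3)–(5), and define $\psi_n$ by any of the following cases that applies:*

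*(a) $\psi_n=K$;*

*(b) $\psi_n=(Sn)^{1/3}$, if $q>4$ and the models can be divided into $S\le\sqrt n$ chains;*

*(c) $\psi_n=\log n$, if $q>4$, the models form one chain and $\pi_1=\dots=\pi_n$.*

*Then*

$$L_n(\hat w)^{1/2}\le\inf_wL_n(w)^{1/2}+O_p\{(\psi_n+B_n)^{1/2}\}. \tag{9}$$

*If also $(\psi_n+B_n)/\xi_n\to_p0$, then*

$$\frac{L_n(\hat w)}{\inf_wL_n(w)}=1+O_p\Big\{\Big(\frac{\psi_n+B_n}{\xi_n}\Big)^{1/2}\Big\}\to_p1. \tag{10}$$

***Proof*** Given in Appendix A.3. □

As an illustration, take $K\asymp n^{0.49}$ nested models, $q>4$ and a known propensity score. Counting models gives the threshold $n^{0.49}$. Case (b) lowers it to $n^{1/3}$, and case (c) lowers it to $\log n$ when the score is constant.

***Remark 1*** In Zhao et al. (2024) the regressors are subsets of $p$ covariates, and their Condition (20) forces $p=o(\log n)$. Hence $K\le2^p=n^{o(1)}$. For $p\ge2$, apply Theorem 1(iii) with $\alpha=0$, $L_\pi=1$, $\beta=1$ and $L_f=O(p)$, which corresponds to their bound (11). This gives
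$$(K+B_n)/n=O\{p^2(\log n/n)^{2/p}\}.$$
Their loss is a sum over $O(n/\log n)$ matched units, whereas ours is a sum over all $n$ units. Their Condition (14) therefore requires the minimal risk per unit to dominate this same quantity. So case (a) asks no more of the risk per unit, and it needs no analogue of their Condition (18). Hölder continuity of $\pi$ weakens the requirement, and knowledge of $\pi$ removes its dependence on $p$.

***Remark 2*** For covariates in the unit cube and arms of comparable size, the leverage bound in (5) follows from the eigenvalue Condition (19) of Zhao et al. (2024). The bound on $l_k$ is their Condition (26) up to a logarithmic factor, and it is implied by their Condition (20). Uniform overlap and (4) are not among their stated assumptions. The bound on $g_{ak}$ follows from the other conditions when the $l_k$ are bounded.

The next theorem shows that $\xi_n/\psi_n\to\infty$ cannot be weakened to $\xi_n\ge\Lambda\psi_n$ for any fixed $\Lambda$.

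**Theorem 3** *Let $K\to\infty$, fix $\Lambda\ge1$, and consider either of the settings*

*(i) $1\le S\le\min(K,\sqrt n)$ and $\psi_n=\min\{K,(Sn)^{1/3}\}$;*

*(ii) $S=1$ and $\psi_n=\min\{K,\log n\}$.*

*For all large $n$ there exist at most $K$ models forming at most $S$ chains, known propensity scores, and a family $\mathcal F_n$ of pairs $(f_t,f_c)$ with the following properties. In (i) the scores equal $1/4$ and $3/4$ on two strata of at least $n/4$ units each. In (ii) they all equal $1/4$. With standard normal errors, every member of $\mathcal F_n$ satisfies $\xi_n\ge\Lambda\psi_n$ and (3)–(5), with $\kappa=1/4$ and $C_0$ depending only on $q$. Every data-dependent weight vector $\tilde w$ satisfies*

$$\sup_{\mathcal F_n}P\Big\{L_n(\tilde w)\ge\Big(1+\frac{c_0}{\Lambda}\Big)\inf_wL_n(w)\Big\}\ge c_0,$$

*where $c_0>0$ is an absolute constant.*

***Proof*** Given in Appendix A.4. □

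***Remark 3*** In both settings Theorem 1(i) gives $B_n=0$, so Theorems 2 and 3 match. The gap between the two settings has a simple source. With a constant propensity score, both arms use the same projection, and the biases along a chain are successive residuals of $\Delta$. With a varying score, a new regressor can create confounding bias in a direction that is already in the model. An oracle can combine these biases to reproduce $\Delta$ at little cost in variance, and the data cannot reveal how to do so.

## 4 Discussion

Under (3)–(5), asymptotically optimal averaging of treatment effect estimators needs no bound on the number of covariates when the assignment probabilities are known. The complexity of a candidate family is governed by the number of chains as well as the number of models. For a single chain, it also depends on whether assignment varies with the covariates.

Several questions remain. Theorem 3 concerns $\psi_n$, and we do not claim that $B_n$ or the convergence rate in (10) is optimal. Cells based on a propensity score estimated from the same sample are not covered, nor are dependent assignment schemes. For $q=4$ or $S>\sqrt n$ we have only the threshold $K$. Finite-sample performance has not been studied here.

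## Appendix

### A.1 Notation and tools

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L_r$ norm of a random variable, and $\psi=\psi_n$. All $O_p$ statements are uniform in $w$ and $k$. Thus $x(w)=O_p\{y(w)\}$ means $\sup_w|x(w)|/y(w)=O_p(1)$.

A random vector $x$ is *$\rho$-sub-Gaussian* if $E\exp(v'x)\le\exp(\rho^2\|v\|^2/2)$ for all $v$. For a finite family $\mathcal U$ of subspaces, put $\mathrm{size}(\mathcal U)=\max_{U\in\mathcal U}\dim U+\log|\mathcal U|$, and let $P_U$ be the projector onto $U$. A $1/2$-net argument gives, for such an $x$,

$$E\max_{U\in\mathcal U}\|P_Ux\|\le C\rho\,\mathrm{size}(\mathcal U)^{1/2}. \tag{A1}$$

Let the families of random vectors $(x_{ik})_{k\le M}$ be independent over $i$. Symmetrisation and the Kahane–Khintchine inequality give

$$E\max_k\Big\|\sum_i(x_{ik}-Ex_{ik})\Big\|\le C\sqrt{\log(2M)}\;E\max_k\Big(\sum_i\|x_{ik}\|^2\Big)^{1/2}. \tag{A2}$$

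For $r\ge2$ and a non-random matrix $Q$, Minkowski's inequality gives

$$\big\|\,\|Qx\|\,\big\|_r\le\|Q\|_F\sup_{\|v\|=1}\|v'x\|_r. \tag{A3}$$

Next suppose that $(x,y)$ splits into independent blocks and that $\|v'x\|_q\le C\|v\|$ and $\|v'y\|_q\le C\|v\|$ for all $v$. If $Q$ vanishes on the entries that link a block to itself, then

$$\|x'Qy\|_q\le C\|Q\|_F. \tag{A4}$$

This is the usual decoupling argument (Vershynin 2018, Section 6.1). For a uniformly random set $I$ of blocks, $x'Qy=4E_I(x_I'Q_{I,I^c}y_{I^c})$. For fixed $I$, condition on $y_{I^c}$ and then use (A3).

**Chaining.** Suppose that finitely many points of a Euclidean space satisfy $\|x_k-x_j\|^2\le\varrho^2|t_k-t_j|$, with $t_k\in[0,1]$. Let $k_\nu$ be the first index $j$ for which $t_j$ lies in the same dyadic interval of length $2^{-\nu}$ as $t_k$. Then $x_{k_0}$ does not depend on $k$, and

$$x_k=x_{k_0}+\sum_{\nu\ge1}(x_{k_\nu}-x_{k_{\nu-1}}), \tag{A5}$$

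where the sum is finite. Level $\nu$ has at most $2^\nu$ *points* $x_{k_\nu}$ and at most $2^\nu$ *links* $x_{k_\nu}-x_{k_{\nu-1}}$. Each link has squared norm at most $\varrho^22^{1-\nu}$. We often combine (A5) with the bound $\|\max_{j\le M}|x_j|\|_r\le M^{1/r}\max_j\|x_j\|_r$.

### A.2 Proof of Theorem 1

Let $i\in A_r\subset\mathcal C$ and $\pi_{ai}=ED_{ai}$. The three parts of a cell are independent, so

$$EZ_{ai}-f_a(u_i)=\{\pi_{ai}E\omega_a(A_{r+2})-1\}\{f_a(u_i)-E\bar Y_a(A_{r+1})\}.$$

By Chernoff's bound, the truncation in $N_a(A)$ is active with probability at most $e^{-\kappa s/8}\le1/n$. When it is inactive, $E\{\bar Y_a(A)\mid T\}$ is an average of values of $f_a$ in $\mathcal C$. The second factor is therefore at most $\mathrm{osc}_{\mathcal C}(f_a)+C/n$ in absolute value.

Removing the truncation changes $E\omega_a(A)$ by at most $(2s+1)/n$. If $X$ is binomial with parameters $(N,x)$, then
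$$E\{(N+1)/(X+1)\}=\{1-(1-x)^{N+1}\}/x.$$
Compare $\sum_{j\in A}D_{aj}$ stochastically with the binomials that have the smallest and the largest $\pi_{aj}$ in the cell. This bounds the first factor by $C\{\mathrm{osc}_{\mathcal C}(\pi)+s/n\}$ in absolute value. Hence $\|EZ-\Delta\|^2\le C(B_n+s^2/n)$.

Part (i) is immediate. For (ii), use $\sum_{\mathcal C}\mathrm{osc}_{\mathcal C}(\tilde\pi)\le1$ and
$$\mathrm{osc}_{\mathcal C}(\pi)\le\mathrm{osc}_{\mathcal C}(\tilde\pi)+2\max_{i\in\mathcal C}|\tilde\pi_i-\pi_i|.$$

For (iii), the Hilbert curve $h$ maps $[0,1]$ onto $[0,1]^p$ and sends consecutive dyadic intervals of length $2^{-jp}$ to adjacent cubes of side $2^{-j}$. Thus $\|h(x)-h(y)\|_\infty\le4|x-y|^{1/p}$, and the sup-norm diameters $d_{\mathcal C}$ of the cells satisfy $\sum d_{\mathcal C}^p\le4^p$. There are at most $n/s$ cells, so Hölder's inequality gives $\sum d_{\mathcal C}^{2(\alpha+\beta)}\le4^4(n/s)^{1-2(\alpha+\beta)/p}$. Multiplying by $6sL_\pi^2L_f^2$ proves the claim. □

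### A.3 Proof of Theorem 2

Put $\eta=Z-EZ$. Its sub-vector on a cell depends only on the data in that cell.

**Lemma 1** *We have $\eta=\Gamma e+\eta^0$, where $\Gamma$ depends only on $T$, $\|\Gamma\|\le C$, and $\eta^0$ is $C$-sub-Gaussian. Also $\|v'\eta\|_q\le C\|v\|$ for all $v$. If $Q_1,\dots,Q_M$, with $M\le2n$, are non-random matrices whose columns have norm at most one, then $E\max_k\|Q_k\eta\|\le C\sqrt{n\log n}$.*

***Proof*** Let $\Omega_{ij}=I(i=j)+s^{-1}I(i,j\text{ share a cell})$. The row and column sums of $\Omega$ are at most 7. By (6), $Z=\Gamma Y$ with $|\Gamma_{ij}|\le C\Omega_{ij}$, so $\|\Gamma\|\le C$.

Put $\eta^0=E(Z\mid T)-EZ$. Since $N_a(A)\ge\kappa s/2$, changing $T_j$ changes $\eta^0_i$ by at most $C\Omega_{ij}$. The bounded differences inequality shows that $\eta^0$ is $C$-sub-Gaussian.

The moment bound follows by applying the Marcinkiewicz–Zygmund inequality to $v'\Gamma e$ given $T$. For the last claim, the columns of $Q_k\Gamma$ have norm at most $C$. Apply (A2) to $Q_k\Gamma e$ given $T$, and (A3) with $r=\log n$ to $Q_k\eta^0$. □

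We now linearise the estimators. Define

$$H_{ak}=X_k(X_k'\Pi_aX_k)^{-1}X_k',\qquad r_{ak}=f_a-g_{ak},\qquad b_k=g_{tk}-g_{ck}-\Delta,$$

$$M_k=\big[H_{tk},\ -H_{ck},\ H_{tk}\mathrm{diag}(r_{tk})+H_{ck}\mathrm{diag}(r_{ck})\big].$$

Let $\zeta\in\mathbb R^{3n}$ stack the vectors $D_te$, $D_ce$ and $(D_{ti}-\pi_i)_{i\le n}$. Each unit contributes three coordinates to $\zeta$, and these triples are independent, centred and bounded in $L_q$. The covariance matrix of $\zeta$ is diagonal, with entries between $1/C$ and $C$. Put
$$v(w)^2=E\|M(w)\zeta\|^2.$$

Since $P_k\preceq H_{ak}\preceq P_k/\kappa$, Conditions (4) and (5) give

$$\|M_k\|\le C,\qquad\text{and every column of }M_k\text{ has squared norm at most }Cl_k/n. \tag{A6}$$

For a matrix whose rows and columns are attached to units, a superscript $\circ$ means that the entries linking a cell to itself are set to zero.

**Lemma 2** *Uniformly in $k$,*

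$$\|\hat\Delta_k-\Delta-b_k-M_k\zeta\|+\|\tilde\Delta_k-\hat\Delta_k\|=O_p(1),$$
$$\eta'(\tilde\Delta_k-\Delta-b_k-M_k^\circ\zeta)=O_p(\sqrt{l_k}).$$

*There is an event $\mathcal E$, determined by $T$, such that $P(\mathcal E)\to1$ and $E\{I_{\mathcal E}\|\hat\Delta_k-\Delta-b_k-M_k\zeta\|^2\}\le C$ for every $k$.*

***Proof*** Fix $a$ and $k$ and drop these subscripts. Let $\epsilon=(l\log n/n)^{1/2}$. By (5),
$$\sqrt n\,\epsilon^2\le C,\qquad n\epsilon^3\le C\sqrt l.$$
Put $\Phi=X(X'\Pi X)^{-1/2}$ and $G=\Phi'D\Phi$. Then $H=\Phi\Phi'$, $EG=I$, and the rows of $\Phi$ have squared norm at most $Cl/n$.

The matrix Bernstein inequality (Tropp 2012) applies to independent centred symmetric $l\times l$ matrices $Q_i$ with $\|Q_i\|\le R$ and $\|\sum EQ_i^2\|\le\sigma^2$. It states that
$$P\Big(\Big\|\sum Q_i\Big\|\ge x\Big)\le2l\exp\{-x^2/(2\sigma^2+2Rx/3)\}.$$
For $G-I$ we have $R,\sigma^2\le Cl/n$. So the event $\mathcal E$ that $\|G-I\|\le C\epsilon$ for all $a$ and $k$ has probability tending to one. We work on $\mathcal E$.

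Let a subscript $m$ denote restriction to cell $m$, and put $G_{-m}=G-\Phi_m'D_m\Phi_m$. Since $\|\Phi_m\|^2\le C\epsilon^2$, both $G^{-1}$ and $G_{-m}^{-1}$ are within $C\epsilon$ of $I$.

Let $y=D(Y-g)$ and $z=\Phi'y$. Then $Ey=\Pi r$, $\Phi'Ey=0$ and $\|y\|\le\|e\|+C\sqrt n$. By (A2) and Lemma 1,

$$\|z\|+\|\Phi'\eta\|=O_p(\sqrt n\,\epsilon),\qquad\|y\|+\|\eta\|=O_p(\sqrt n).$$

The full-sample fit is $\hat f=g+Hy+d_1$, where $d_1=\Phi(G^{-1}-I)z$. Thus $\|d_1\|=O_p(\sqrt n\epsilon^2)$ and $\eta'd_1=O_p(n\epsilon^3)$. Also $E(I_{\mathcal E}\|d_1\|^2)\le C\epsilon^2l\le C$.

On cell $m$, the leave-cell-out fit $\tilde f$ equals $g_m+\Phi_mG_{-m}^{-1}(z-\Phi_m'y_m)$. Hence $\tilde f=g+H^\circ y+d_1+d_2$, where

$$d_{2m}=\Phi_mG_{-m}^{-1}\Phi_m'D_m\Phi_mG^{-1}z-\Phi_m(G_{-m}^{-1}-I)\Phi_m'y_m.$$

Summing squares over the cells gives
$$\|d_2\|\le C\epsilon^2\|\Phi G^{-1}z\|+C\epsilon^3\|y\|=O_p(\sqrt n\epsilon^3),$$
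so $\eta'd_2=O_p(n\epsilon^3)$. Moreover, $\|(H-H^\circ)y\|\le C\epsilon^2\|y\|=O_p(1)$.

Finally, $H^\circ Ey=-(H-H^\circ)Ey$ is non-random, with entries bounded by $C\epsilon^2$. Lemma 1 gives $\eta'H^\circ Ey=O_p(\epsilon^2\sqrt{n\log n})=O_p(n\epsilon^3)$.

Taking the difference of the two arms turns $Hy$ into $M_k\zeta$ and $H^\circ(y-Ey)$ into $M_k^\circ\zeta$. The claims follow. □

Put $\tau_k=n^{-1}\sum_ag_{ak}'\Pi_ag_{ak}\in[0,C]$. If $V_j\subset V_k$, Pythagoras' theorem in the $\Pi_a$-weighted inner products gives $\sum_a\|g_{ak}-g_{aj}\|^2\le Cn(\tau_k-\tau_j)$. Also $\Pi_a^{1/2}(H_{ak}-H_{aj})\Pi_a^{1/2}$ is an orthogonal projector of rank $l_k-l_j$. Together with (4) and (A6), this yields

$$\|b_k-b_j\|^2\le Cn(\tau_k-\tau_j),\qquad\|M_k-M_j\|_F^2\le C\{l_k-l_j+l_j(\tau_k-\tau_j)\}. \tag{A7}$$

**Lemma 3** *Let $\zeta^*\in\mathbb R^{3n}$ consist of independent centred triples, one for each unit, with $L_q$ norms at most $C$. Then*

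$$\sum_kw_k\big(|\eta'M_k^\circ\zeta|+\sqrt{l_k}\big)+\Big|\|M(w)\zeta^*\|^2-E\|M(w)\zeta^*\|^2\Big|=O_p\{\sqrt\psi\,v(w)+\psi\}.$$

***Proof*** Divide the models into groups. In case (a) each model is its own group. In cases (b) and (c), a group consists of the models of one chain with $2^j\le l_k<2^{j+1}$ for some $j$. Let $J$ be the number of groups. For a group $\gamma$, let $l_\gamma$ be its smallest dimension and $\bar w_\gamma$ its total weight. Then

$$J\le C\psi\ \text{ in cases (a) and (c)},\qquad\sum_\gamma l_\gamma\le CS\sqrt n\le C\psi^2\ \text{ in case (b)}. \tag{A8}$$

We have $\mathrm{tr}(H_{tj}H_{tk})\ge\mathrm{tr}(P_jP_k)\ge0$, and $\mathrm{tr}(P_jP_k)\ge l_\gamma$ if $j,k\in\gamma$. Therefore

$$\sum_\gamma\bar w_\gamma^2l_\gamma\le\sum_a\|H_a(w)\|_F^2\le Cv(w)^2. \tag{A9}$$

By (A7), we may apply (A5) within $\gamma$, with $t_k$ proportional to $l_k/l_\gamma+\tau_k$ and $\varrho^2=Cl_\gamma$. This gives $M_k=\sum_{\nu\ge0}M_{k,\nu}$. Here $M_{k,\nu}$ takes at most $2^\nu$ values on $\gamma$, and
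$$\|M_{k,\nu}\|\le C,\qquad\|M_{k,\nu}\|_F^2\le Cl_\gamma2^{-\nu}.$$
In case (a) only $\nu=0$ occurs.

*The first term.* Put $\Theta_\gamma=l_\gamma^{-1/2}\max_{k\in\gamma}(|\eta'M_k^\circ\zeta|+\sqrt{l_k})$. By (A4), with cells as blocks, $\|\Theta_\gamma\|_4\le C\sum_\nu2^{\nu/4-\nu/2}\le C$. The first term is bounded by each of

$$\Big(\sum_\gamma\Theta_\gamma^2\Big)^{1/2}\Big(\sum_\gamma\bar w_\gamma^2l_\gamma\Big)^{1/2}\quad\text{and}\quad\Big(\sum_\gamma l_\gamma\Theta_\gamma^2\Big)^{1/2}.$$

Now apply (A8), (A9) and Markov's inequality.

*The second term.* It equals $|\sum_{j,k}w_jw_k(F_{jk}+F^{\rm d}_{jk})|$. Here $F_{jk}$ is the part of $\zeta^{*\prime}M_j'M_k\zeta^*$ that involves two different units, and $F^{\rm d}_{jk}$ is the centred remainder. Let $\bar l=\max_kl_k$. By (A6), the entries of $M_j'M_k$ are bounded by $C\bar l/n$. So (A2) gives $E\max_{j,k}|F_{jk}^{\rm d}|\le C\bar l(\log n/n)^{1/2}\le C$.

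For $j\in\gamma$ and $k\in\gamma'$,

$$\|M_{j,\nu}'M_{k,\nu'}\|_F\le C\min(\|M_{j,\nu}\|_F,\|M_{k,\nu'}\|_F)\le C(l_\gamma l_{\gamma'})^{1/4}2^{-(\nu+\nu')/4}.$$

Put $\Theta_{\gamma\gamma'}=(l_\gamma l_{\gamma'})^{-1/4}\max_{j\in\gamma,k\in\gamma'}|F_{jk}|$. By (A4), with units as blocks,

$$\|\Theta_{\gamma\gamma'}\|_q\le C\sum_{\nu,\nu'}2^{(\nu+\nu')(1/q-1/4)}\le C,$$

because either $q>4$ or the sum has one term. Two applications of Hölder's inequality give

$$\Big|\sum_{j,k}w_jw_kF_{jk}\Big|\le\Big(\sum_{\gamma,\gamma'}\Theta_{\gamma\gamma'}^4\Big)^{1/4}\Big(\sum_\gamma\bar w_\gamma^{4/3}l_\gamma^{1/3}\Big)^{3/2}\le O_p(\sqrt J)\Big(\sum_\gamma\bar w_\gamma^2l_\gamma\Big)^{1/2}.$$

The left side is also at most $(\sum l_\gamma l_{\gamma'}\Theta_{\gamma\gamma'}^4)^{1/4}=O_p\{(\sum l_\gamma)^{1/2}\}$. Again (A8) and (A9) complete the proof. □

**Lemma 4** *We have $\eta'b(w)=O_p\{\sqrt\psi\,\|b(w)\|+\psi\}$. There is also a non-random family $\mathcal U$ of subspaces with $\mathrm{size}(\mathcal U)\le C\psi$ such that, for every $w$,*

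$$\min_{U\in\mathcal U}\|(I-P_U)b(w)\|\le\tfrac14\|b(w)\|+C\sqrt\psi. \tag{A10}$$

***Proof*** *Case (a).* Take the single space $U=\mathrm{span}(b_1,\dots,b_K)$. By Lemma 1, $E\|P_U\eta\|^2\le CK$.

*Case (c).* Here $b_k=-(I-P_k)\Delta$, so $b_j'b_k=\min(\|b_j\|^2,\|b_k\|^2)$. Let $\theta=17/16$. Class 0 consists of the models with $\|b_k\|\le1$, and class $h\ge1$ of those with $\theta^{h-1}<\|b_k\|^2\le\theta^h$. At most $C\log n$ classes are non-empty. Let $\bar b_h$ be the shortest $b_k$ in class $h$, and $\bar w_h$ the weight of the class. Then
$$\sum_h\bar w_h^2\|\bar b_h\|^2\le\|b(w)\|^2.$$

Differences $b_k-\bar b_h$ from distinct classes are orthogonal. Their squared norms are at most $\|\bar b_h\|^2/16$ for $h\ge1$, and at most 1 for $h=0$. So the span of the $\bar b_h$ satisfies (A10).

Apply (A5) in class $h$ with $t_k=\|b_k\|^2/\theta^h$. It shows that $\Theta_h=\theta^{-h/2}\max|\eta'b_k|$, with the maximum taken over the class, has $\|\Theta_h\|_4\le C$. Hence

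$$|\eta'b(w)|\le\Big(\sum_h\Theta_h^2\Big)^{1/2}\Big(\sum_h\bar w_h^2\theta^h\Big)^{1/2}=O_p(\sqrt{\log n})\,(\|b(w)\|+1).$$

*Case (b).* We apply Maurey's sampling argument (Pisier 1981) at several scales, in the spirit of the entropy bounds for convex hulls of Ball and Pajor (1990). A free starting scale $h$ lets us handle heavy tails.

Apply (A5) to the $b_k$ in each chain, with $t_k$ proportional to $\tau_k$ and $\varrho^2=Cn$. Note that $\psi\ge S$ and $nS=\psi^3$. Renumber the levels so that level 0 is the first $\nu$ with $2^\nu\ge\psi/S$. Over all chains, level $j$ then has at most $2^{j+1}\psi$ points and at most $2^{j+1}\psi$ links $\ell_{kj}$, and $\|\ell_{kj}\|\le C\psi2^{-j/2}$.

Fix an integer $h\ge0$, and let $W_h$ be the span of the points of level $h$. Then $b(w)$ is an element of $W_h$ plus $\sum_{j>h}\sum_kw_k\ell_{kj}$. For $j>h$, put
$$n_j=\lfloor\psi2^{-(j+h)/2}\rfloor.$$
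Let $d(w)$ be the contribution of the levels with $n_j=0$. At those levels $\psi2^{-j/2}<2^{h/2}$, so

$$\|d(w)\|\le C\min(2^{h/2},\psi2^{-h/2})\le C\sqrt\psi.$$

At each level with $n_j\ge1$, replace $\sum_kw_k\ell_{kj}$ by the average of $n_j$ links drawn independently with probabilities $w$. Drop $d(w)$ and call the result $b^*$. With $E^*$ denoting expectation over the draws,

$$E^*b^*=b(w)-d(w),\qquad E^*\|b^*-E^*b^*\|^2\le C\sum_{j>h:\,n_j\ge1}\frac{\psi^22^{-j}}{n_j}\le C\psi. \tag{A11}$$

The set of links drawn at level $j$ has at most $(\mathrm e2^{j+1}\psi/n_j)^{n_j}\le(\mathrm e4^{j+1})^{n_j}$ possible values. Hence $b^*\in W_h\oplus U$, where $U\perp W_h$ belongs to a non-random family $\mathcal U_h$ that does not depend on $w$, and

$$\mathrm{size}(\mathcal U_h)\le C\sum_{j>h}jn_j\le C\psi(h+1)2^{-h}.$$

By (A11), the family $\{W_0\oplus U:U\in\mathcal U_0\}$ satisfies (A10).

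For the first claim, define the seminorm
$$\|x\|_*=\sup_w\frac{|x'b(w)|}{\sqrt\psi\|b(w)\|+\psi}.$$
Let $x$ be $\rho$-sub-Gaussian with $Exx'\preceq\sigma^2I$, and put $x^\perp=(I-P_{W_h})x$. We have $x'b(w)=(P_{W_h}x)'b(w)+E^*(x^{\perp\prime}b^*)+x^{\perp\prime}d(w)$. Thus

$$|x'b(w)|\le\|P_{W_h}x\|\,\|b(w)\|+\max_{U\in\mathcal U_h}\|P_Ux\|\,(\|b(w)\|+C\sqrt\psi)+\sum_{j>h:\,n_j=0}\max_k|x^{\perp\prime}\ell_{kj}|.$$

If $n_j=0$, then $\psi<2^j$, so level $j$ has at most $2^{2j+1}$ links. By (A1), the $j$th term of the last sum has expectation at most $C\rho\sqrt j\,\psi2^{-j/2}$. Using (A1) for the middle term, and $E\|P_{W_h}x\|^2\le\sigma^22^{h+1}\psi$ for the first, we obtain

$$E\|x\|_*\le C\big(\sigma2^{h/2}+\rho\sqrt{h+1}\,2^{-h/2}\big). \tag{A12}$$

Taking $h=0$ gives $E\|\eta^0\|_*\le C$.

Now write $e=\sum_{\nu\ge0}e^{(\nu)}$. Here $e_i^{(\nu)}$ is $e_iI(2^{\nu-1}<|e_i|\le2^\nu)$ centred given $T_i$, with the indicator $I(|e_i|\le1)$ for $\nu=0$. Given $T$, the vector $\Gamma e^{(\nu)}$ satisfies (A12) with $\rho=C2^\nu$ and $\sigma=C2^{-\nu(q-2)/2}$. Choosing $h=\lceil\nu q/2\rceil$ gives

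$$E\|\Gamma e\|_*\le C\sum_{\nu\ge0}\sqrt{\nu+1}\,2^{\nu(1-q/4)}\le C,$$

since $q>4$. Hence $\|\eta\|_*=O_p(1)$. □

The last lemma shows that no choice of weights can cancel most of the bias against the noise.

**Lemma 5** *With $\mathcal L(w)=\|b(w)+M(w)\zeta\|$, we have $\|b(w)\|+v(w)\le6\mathcal L(w)+O_p(\sqrt\psi)$.*

***Proof*** Lemma 3 with $\zeta^*=\zeta$ gives $\|M(w)\zeta\|=v(w)+O_p(\sqrt\psi)$.

Let $e_i^*$ be $e_iI(|e_i|>\lambda)$ centred given $T_i$, and let $\zeta^*$ stack $D_te^*$, $D_ce^*$ and $0$. By (A9),
$$E\|M(w)\zeta^*\|^2\le C\lambda^{2-q}v(w)^2\le v(w)^2/64$$
for a large constant $\lambda$. Lemma 3 then gives $\|M(w)\zeta^*\|\le v(w)/4+O_p(\sqrt\psi)$.

The vector $\zeta-\zeta^*$ has bounded, independent, centred triples, so it is $C$-sub-Gaussian. In all three cases $\log K\le C\psi$. Apply (A1) to the spaces $M_k'U$, with $k\le K$ and $U\in\mathcal U$. Since $\|M_k\|\le C$, we get $\max_{k,U}\|P_UM_k(\zeta-\zeta^*)\|=O_p(\sqrt\psi)$. Therefore
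$$\max_{U\in\mathcal U}\|P_UM(w)\zeta\|\le v(w)/4+O_p(\sqrt\psi).$$

For the space $U$ that attains the minimum in (A10),

$$\mathcal L(w)\ge\|(I-P_U)\{b(w)+M(w)\zeta\}\|\ge\tfrac34v(w)-\tfrac14\|b(w)\|-O_p(\sqrt\psi).$$

Also $\|b(w)\|\le\mathcal L(w)+v(w)+O_p(\sqrt\psi)$. These two inequalities give $v(w)\le\frac52\mathcal L(w)+O_p(\sqrt\psi)$ and $\|b(w)\|\le\frac72\mathcal L(w)+O_p(\sqrt\psi)$. □

**Completion of the proof.** Let $\tilde{\mathcal L}(w)=\|\tilde\Delta(w)-\Delta\|$. By Lemma 2, the quantities $\tilde{\mathcal L}(w)$, $\mathcal L(w)$ and $L_n(w)^{1/2}$ differ by $O_p(1)$. Up to a term free of $w$, criterion (8) equals

$$\tilde{\mathcal L}(w)^2-2(Z-\Delta)'\{\tilde\Delta(w)-\Delta\}.$$

Lemmas 2–4, followed by Lemma 5, give

$$\eta'\{\tilde\Delta(w)-\Delta\}=O_p\big[\sqrt\psi\{\|b(w)\|+v(w)\}+\psi\big]=O_p\{\sqrt\psi\,\tilde{\mathcal L}(w)+\psi\}.$$

By Theorem 1, there is thus a random variable $\Xi=O_p\{(\psi+B_n)^{1/2}\}$ such that
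$$|(Z-\Delta)'\{\tilde\Delta(w)-\Delta\}|\le\Xi\tilde{\mathcal L}(w)+\Xi^2\quad\text{for all }w.$$
Comparing the criterion at $\hat w$ and at $w$ gives $\{\tilde{\mathcal L}(\hat w)-\Xi\}^2\le\{\tilde{\mathcal L}(w)+\Xi\}^2+4\Xi^2$. Hence $\tilde{\mathcal L}(\hat w)\le\tilde{\mathcal L}(w)+4\Xi$, which proves (9).

Let the non-random vector $w^0$ minimise $\|b(w)\|+v(w)$. By Lemma 2,
$$E\{I_{\mathcal E}R_n(w^0)\}\le2\|b(w^0)\|^2+2v(w^0)^2+C.$$
Markov's inequality and Lemma 5 give $\xi_n^{1/2}=O_p\{\inf_wL_n(w)^{1/2}+\sqrt\psi\}$. If $\psi/\xi_n\to_p0$, it follows that $\xi_n=O_p\{\inf_wL_n(w)\}$. Then (9) implies (10). □

### A.4 Proof of Theorem 3

**Reduction.** Both constructions use at most $n/2$ *active* units. On the other units, $f_c$ and all regressors vanish, and $\Delta$ is a constant with sum of squares $\Lambda\psi$. This constant is at most one for large $n$. It adds $\Lambda\psi$ to every loss, so $\xi_n\ge\Lambda\psi$.

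On the active units, $f_c$ is fixed and $\Delta=\sum_{j\le m}\mu_j\phi_j$, where the $\phi_j$ are orthonormal and $m\asymp\psi$. Give the $\mu_j$ independent squared-cosine priors on intervals of length $2A$. Such a prior has Fisher information less than $10/A^2$. Probabilities and expectations below include the prior.

Let $\hat\mu_j$ be $\phi_j'\hat\Delta(\tilde w)$ clipped to the range of $\mu_j$, and put $Q=\sum_j(\hat\mu_j-\mu_j)^2\le4A^2m$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk for a scalar parameter below by the reciprocal of the sum of the Fisher informations of the data and the prior. Applied with the other coordinates fixed, it gives

$$E(\hat\mu_j-\mu_j)^2\ge\Big(\sum_i\pi_i\phi_{ji}^2+10/A^2\Big)^{-1}. \tag{A13}$$

Let $\mathcal E$ be the event in Lemma 2. It does not depend on $\mu$. We shall find non-negative random variables $L_0$ and $Q^*$ such that, on $\mathcal E$,

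$$L_n(\tilde w)\ge\Lambda\psi+L_0+Q,\qquad\inf_wL_n(w)\le\Lambda\psi+L_0+Q^*,$$

and such that

$$E(I_{\mathcal E}L_0)\le6m,\qquad EQ-E(I_{\mathcal E}Q^*)\ge m/22. \tag{A14}$$

This suffices. Since $Q\le4A^2m$ and $P(\mathcal E)\to1$, we get $E\{I_{\mathcal E}(Q-Q^*)\}\ge m/25$. So the event $\mathcal E\cap\{Q-Q^*\ge m/50\}$ has probability at least $1/(200A^2)$, and on it $Q^*\le4A^2m$. By Markov's inequality, adding the requirement $L_0\le2400A^2m$ leaves probability at least $1/(400A^2)$. On the resulting event the loss ratio is at least
$$1+\frac{m/50}{\Lambda\psi+2404A^2m}.$$
The constant $A$ and the constants in $m\asymp\psi$ will be absolute, so the theorem follows.

**Setting (i).** Here $S\le\psi$. For a small absolute constant $\delta>0$, put
$$S'=\min(S,\lfloor\delta\psi\rfloor),\qquad r=\lfloor\delta\psi/S'\rfloor,\qquad m=rS'.$$
Then $\delta\psi/2\le m\le\delta\psi$. Also $r\le\psi/S$, because either $S'=S$ or $r=1$. Hence $r\le n^{1/3}$ and $m^2r\le\delta^2n$.

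Let $N$ be the power of two in $(n/(4r),n/(2r)]$. The active units form $r$ blocks with indicators $1_1,\dots,1_r$, and each block is a copy of $\{-1,1\}^{\log_2N}$. Let $z$ be the first coordinate. Let $\chi_0,\dots,\chi_{S'}$ be distinct non-constant products of the other coordinates. There are enough of these, since $N\ge n^{2/3}/4$ and $S'\le\sqrt n$.

On the active units put $\pi=1/2+z/4$ and $f_c=-\chi_0$. Divide the other units as evenly as possible between the two values of $\pi$. The orthonormal vectors are $\phi_{j\sigma}=1_j\chi_\sigma/\sqrt N$, for $1\le j\le r$ and $1\le\sigma\le S'$. Take $A=1$ and $\mu_{j\sigma}\in[0,2]$. By (A13), $EQ\ge m/11$.

Model 0 is spanned by $\sum_i1_i$. Model $(j,\sigma)$ is spanned by the orthogonal vectors

$$\sum_i1_i;\qquad1_i\chi_\sigma\ \ (i\le r);\qquad1_i\chi_0\ \text{ and }\ 1_iz\chi_\sigma\ \ (i<j);\qquad1_j(\chi_0+z\chi_\sigma).$$

These $m+1\le K$ models form $S'$ chains. Model 0 has leverages at most $4/n$. The others have dimensions between $r$ and $3r$ and leverages at most $4/N$. So (5) holds.

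The two arms weight the active units in proportion to $1\pm z/2$, with the upper sign for treatment. Under these weights $z$ has mean $\pm1/2$ and variance $3/4$. Products of a function of $z$ with different members of $\{1,\chi_0,\dots,\chi_{S'}\}$ remain orthogonal on every block. Thus, in model $(j,\sigma)$, the population fit of $\Delta$ is $\Delta_\sigma=\sum_i\mu_{i\sigma}\phi_{i\sigma}$. The fit of $\chi_0$ is exact on the blocks $i<j$, is zero on the blocks $i>j$, and equals $\frac47\{\chi_0+(z\mp\frac12)\chi_\sigma\}$ on block $j$. Therefore

$$g_{t,(j,\sigma)}-g_{c,(j,\sigma)}=\Delta_\sigma+\tfrac47\sqrt N\,\phi_{j\sigma}.$$

Both population fits of model 0 vanish. On the active units $|\Delta|$ and $|\Delta_\sigma|$ are at most $2m/\sqrt N\le4\delta$, so (4) holds.

Put
$$x_{j\sigma}=\frac{7\mu_{j\sigma}}{4\sqrt N},\qquad w^*_{j\sigma}=\frac{x_{j\sigma}}{1+\sum_ix_{i\sigma}}.$$
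These weights total at most $7\delta$, and we give the rest to model 0. Chain $\sigma$ then contributes exactly $\Delta_\sigma$ to $g_t(w^*)-g_c(w^*)$. Hence $b(w^*)$ vanishes on the active units. By (A6) and the triangle inequality, $v(w^*)\le C(1+\delta\sqrt r)$.

Take $L_0=0$ and $Q^*=L_n(w^*)-\Lambda\psi$. Bessel's inequality gives $L_n(\tilde w)\ge\Lambda\psi+Q$. Lemma 2 with $q=4$ gives $E(I_{\mathcal E}Q^*)\le C(1+\delta^2m)$, with $C$ absolute. This is at most $m/22$ for small $\delta$ and large $n$, which proves (A14).

**Setting (ii).** Let $A$ be a large absolute constant and $m=\lfloor\psi/(4\log A)\rfloor$. The active units form $2m$ blocks of size $N=\lfloor n/(4m)\rfloor$. Put $\phi_j=1_j/\sqrt N$, $f_c=0$ and $\pi=1/4$. For $0\le k\le m$, model $k$ is spanned by $\phi_1,\dots,\phi_k$ and $\phi_{m+1},\dots,\phi_{2m}$. For $j\le m$, let
$$\mu_j=A^{m-j+2}+\vartheta_j,\qquad|\vartheta_j|\le A,$$
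and put $\mu_j=0$ for $j>m$. Since $A^m\le n^{1/4}$ and $m\le l_k\le 2m$, Conditions (4) and (5) hold. By (A13), $EQ\ge3.5m$ for large $A$.

Write $\mu_j+\varepsilon_j$ for $\sqrt N$ times the difference of the two arm means in block $j$. On $\mathcal E$, the treated proportion is $1/4+o(1)$ uniformly over the blocks. So, given $T$, the variable $\varepsilon_j$ is centred normal with variance $16/3+o(1)$. Put $L_0=\sum_{j>m}\varepsilon_j^2$, so that $E(I_{\mathcal E}L_0)\le6m$. With $\lambda_j=w_0+\dots+w_{j-1}$, we have on $\mathcal E$

$$L_n(w)=\Lambda\psi+L_0+\sum_{j\le m}\{\varepsilon_j-\lambda_j(\mu_j+\varepsilon_j)\}^2.$$

At $w=\tilde w$ the last sum is at least $Q$.

Let $\varepsilon_j^+=\max(\varepsilon_j,0)$ and $\bar\varepsilon_j=\min(\varepsilon_j^+,A)$. Choose $w^*_{j-1}=\bar\varepsilon_j/A^{m-j+2}$ for $1\le j\le m$. These weights total at most $1/(A-1)$, and we give the rest to model $m$. For these weights,

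$$\lambda_j(\mu_j+\varepsilon_j)=\Big(\sum_{i\le j}A^{i-j}\bar\varepsilon_i\Big)\Big(1+\frac{\vartheta_j+\varepsilon_j}{A^{m-j+2}}\Big).$$

On $\mathcal E$, this is within $C/A$ of $\varepsilon_j^+$ in conditional $L_2$ norm. Moreover, $E\{(\varepsilon_j-\varepsilon_j^+)^2\mid T\}=8/3+o(1)$. So $Q^*=L_n(w^*)-\Lambda\psi-L_0$ satisfies $E(I_{\mathcal E}Q^*)\le3m$ for large $A$ and $n$. This proves (A14) and the theorem. □

## References

Ball, K., Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, 25–32. Cambridge University Press.

Gao, Y., Zhang, X., Wang, S., Zou, G. (2016). Model averaging based on leave-subject-out cross-validation. *Journal of Econometrics, 192*, 139–151.

Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica, 75*, 1175–1189.

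Hansen, B. E., Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics, 167*, 38–46.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics, 17*, 3008–3049.

Lan, H., Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *AISTATS*. arXiv:2310.16945.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J., Li, Y., Yang, Y. (2025). On optimality of Mallows model averaging. *Journal of the American Statistical Association*. arXiv:2309.13239.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5.

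Robins, J. M., Rotnitzky, A., Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association, 89*, 846–866.

Rolling, C. A., Yang, Y. (2014). Model selection for estimating treatment effects. *Journal of the Royal Statistical Society, Series B, 76*, 749–769.

Rolling, C. A., Yang, Y., Velez, D. (2019). Combining estimates of conditional treatment effects. *Econometric Theory, 35*, 1089–1110.

Rosenbaum, P. R., Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika, 70*, 41–55.

Shi, P., Zhang, X., Zhong, W. (2024). Estimating conditional average treatment effects with heteroscedasticity by model averaging and matching. *Economics Letters*. arXiv:2304.06960.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics, 12*, 389–434.

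Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wan, A. T. K., Zhang, X., Zou, G. (2010). Least squares model averaging by Mallows criterion. *Journal of Econometrics, 156*, 277–283.

Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. *Econometric Theory, 37*, 388–407.

Zhao, Z., Zhang, X., Zou, G., Wan, A. T. K., Tso, G. K. F. (2024). Model averaging for estimating treatment effects. *Annals of the Institute of Statistical Mathematics, 76*, 73–92.
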